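# When to Replan under Dynamic Temporal Uncertainty: Reward-Sensitive Regret and the Price of Determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Jayram, and Narayanaswamy (2013) study deterministic MDPs with delay $\rho$ whose rewards are predicted by shrinking intervals. They bound the average regret of a discounting algorithm by an effective uncertainty $\eta$. We replace $\eta$ by an explicit function $\lambda(v)\le\lambda(1)\le\eta$ of the offline reward per step $v$, and show that $\lambda(v)$ is the exact minimax regret of randomized algorithms. Our main algorithm is deterministic, does not know $v$, and has average regret at most $\lambda(\min\{1,6v\})$ on every instance. With exact predictions for $L$ steps and $L/\rho\to\infty$, we show that the best deterministic competitive ratio lies between $1+(\ln 4-o(1))\rho/L$ and $1+(7/4+o(1))\rho/L$. The randomized ratio is $1+(1+o(1))\rho/L$, so the two kinds of algorithm differ already in the leading constant.

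---

A controller that works from forecasts must decide how long to trust a plan. Keeping it means acting on old predictions. Changing it may cost $\rho$ steps of travel to a better state. Garg, Jayram, and Narayanaswamy (2013), henceforth GJN, balance these costs by discounting. With exact predictions for $L$ steps and $\rho=1$, their competitive ratio is $1+O(\log L/L)$. They state a deterministic lower bound of $1+1/L+1/(1+L^2)$, against $1+1/L$ with randomization, and suggest that better deterministic algorithms may exist. For this special case Jayram et al. (2001) have a deterministic ratio of about $1+4/L$. These bounds leave open whether determinism costs anything in the leading term.

We let the predicted rewards decide when to replan. Specifically, we

- give a deterministic algorithm that improves the main theorem of GJN for every uncertainty function, and is within a factor 6 of the best randomized guarantee at all reward levels at once (Theorem 1),
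- reduce the leading constant of the deterministic competitive ratio to $7/4$, for every delay, with a bound that also covers noisy predictions (Theorem 2),
- determine the randomized minimax regret at every reward level (Theorems 3 and 4),
- and raise the deterministic lower bound on the leading constant from $1$ to $\ln4\approx1.386$ (Theorem 5).

## Storage management with rare peaks

The motivating problem of GJN is to operate a battery of capacity $B_{max}$ that can be charged or discharged by at most $B_{ch}$ per step. The state is the charge level, and the reward is the consumer's utility less the cost of purchased power. Rewards are scaled into $[0,1]$, so the unit is set by the most valuable step. If such steps are rare, even the offline optimum earns little per step. A regret bound that ignores this can exceed all the available reward. We therefore seek bounds that shrink with the offline reward.

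## The decision model

There are finitely many states and actions, a known deterministic transition function, an initial state $x_1$ and a known horizon $T$. An *edge* is a state-action pair. The MDP is **$\rho$-delayed** if every state can be reached from every state by a path of exactly $\rho\ge1$ edges. This is the property GJN use to join the offline path. It follows from diameter at most $\rho$ when every state allows waiting. For the battery, $\rho=\lceil B_{max}/B_{ch}\rceil$.

Edge $e$ has **realized reward** $\bar r_s(e)\in[0,1]$ at time $s$. All rewards after time $T$ are known to be zero. Intervals of times always consist of integers.

## Interval predictions and performance measures

Before acting at time $t$, the algorithm sees an interval $I_{t,s}(e)\subseteq[0,1]$ containing $\bar r_s(e)$, for every $s\ge t$ and every $e$. The intervals are nested as $t$ grows and have length at most $g(s-t)$. The **uncertainty function** $g$ is known, non-decreasing and takes values in $[0,1]$. After the action, $\bar r_t$ is revealed.

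The **estimated reward** $r_{t,s}(e)$ is $\min I_{t,s}(e)$ for $s\ge t$, and $\bar r_s(e)$ for $s<t$. Thus
$$0\le \bar r_s(e)-r_{t,s}(e)\le g(s-t)\qquad(s\ge t).$$
**Fixed lookahead** $L\ge\rho$ is the case where $g(k)=0$ for $k\le L$ and $g(k)=1$ otherwise.

Let $ON$ be the total reward of the algorithm. Let $OFF$ be the largest realized reward of a path from $x_1$; this is the strong offline benchmark of GJN. The **average regret** is $(OFF-ON)/T$, and the **competitive ratio** is the worst case of $OFF/ON$. We call $v=OFF/T$ the **reward level**. For randomized algorithms the instance is fixed in advance and $ON$ is replaced by its expectation.

## Why fixed replanning times are not enough

The obvious alternative to discounting is to compute the best plan for $L+1$ steps, execute all of it, and repeat.

**The game:** Take two states, each with a loop and an edge to the other, and fixed lookahead $L$. After the algorithm fixes its plan at time $t$, the adversary announces a reward of 1 at time $t+L+1$. It is placed on the loop of the state in which the plan does not end. All other rewards are zero.

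**The outcome:** The offline path collects every reward and the algorithm collects none. The average regret is about $1/(L+1)$, which no algorithm can improve in the worst case, yet the competitive ratio is infinite. A deterministic algorithm has to move its replanning times away from valuable steps.

## Quantifying uncertainty at a given reward level

Put $G(n)=\sum_{k=\rho}^{n-1}g(k)$, so that $G(n)=0$ for $n\le\rho$. For $v\in[0,1]$ define
$$\lambda(v)=\inf_{n\ge\rho}\frac{\rho v+G(n)}{n}.\tag{1}$$
The numerator accounts for a plan of length $n$: it gives up $\rho$ steps worth $v$ each, and suffers prediction error on the others. The function $\lambda$ is non-decreasing, with $\lambda(v)\le v$ and $\lambda(\min\{1,cv\})\le c\lambda(v)$ for $c\ge1$.

Let $h(k)=1$ for $k<\rho$ and $h(k)=g(k)$ otherwise. The bound in Theorem 1 of GJN is $\eta_{g,\rho}(\gamma)=g(0)+(1-\gamma)\sum_{k\ge0}\gamma^kh(k)$. Exchanging sums gives
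$$\eta_{g,\rho}(\gamma)=g(0)+\sum_{n\ge1}(1-\gamma)^2n\gamma^{n-1}\cdot\frac1n\sum_{k<n}h(k)\ \ge\ g(0)+\lambda(1),\tag{2}$$
because the weights sum to 1 and each average is at least $\lambda(1)$. For $\rho=1$, inequality (8) of GJN retains $v$ in place of $h(0)$. The same identity shows that this version is at least $g(0)+\lambda(v)$.

For fixed lookahead, $\lambda(v)=\rho v/(L+1)$. In contrast, $\eta_{g,\rho}(\gamma)=1-\gamma^\rho+\gamma^{L+1}$, whose minimum is asymptotic to $(\rho/L)\ln(L/\rho)$ as $L/\rho\to\infty$.

## Choosing replanning times as a strategy

Let $P_t(k)$ be the largest estimated reward, as seen at time $t$, of a path of $k$ edges leaving the current state $x_t$ at time $t$. It is non-decreasing in $k$. The algorithm prices each possible plan length and takes the lowest price per step.

> **Algorithm 1 (Lowest price per step)**
>
> **Setup:** A $\rho$-delayed MDP and the function $g$. The first replanning time is 1.
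>
> **At a replanning time $t\le T$:**
> 1. Let $c_t(\ell)=\min\{\rho+G(\ell),\ P_t(\ell+\rho)-P_t(\ell)+G(\ell+\rho)\}$.
> 2. Choose $\ell\in[1,T+1-t]$ minimizing $c_t(\ell)/\ell$.
> 3. Follow a path attaining $P_t(\ell)$, and replan at time $t+\ell$.

**Theorem 1.** *For every $\rho$-delayed MDP, uncertainty function $g$, horizon $T$ and instance, Algorithm 1 satisfies*
$$\frac{OFF-ON}{T}\le\lambda\bigl(\min\{1,6v\}\bigr),\qquad v=\frac{OFF}{T}.$$
*In particular, its average regret is at most $6\lambda(v)$, and at most $\eta_{g,\rho}(\gamma)-g(0)$ for every $\gamma$.*

*Proof.* Let block $i$ start at time $t_i$, have length $\ell_i$ and collect $ON_i\ge P_{t_i}(\ell_i)$. Then $\sum_i\ell_i=T$. Put $\mu_i=c_{t_i}(\ell_i)/\ell_i$.

Since $g\le1$ and $P_t$ is non-decreasing, we have $c_t(\ell)\ge G(\ell+\rho)$, with equality for $\ell\ge T+1-t$. Also $G(\ell+\rho)/\ell$ is non-decreasing in $\ell$. The restriction on $\ell$ in line 2 therefore loses nothing:
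$$\mu_i\ell\le c_{t_i}(\ell)\qquad\text{for all }\ell\ge1.\tag{3}$$
Using the first term of the price, we get $\mu_i\le\lambda(1)\le1$.

*Step 1: the prices cover the regret.* Let $(e_s^*)$ be an optimal offline path, extended beyond $T$, and put $o_s=\bar r_s(e^*_s)$. Let $W_0=[1,1+\rho)$ and $W_i=[t_i+\rho,t_i+\ell_i+\rho)$. These sets partition $[1,T+\rho]$.

Fix a block and write $t=t_i$, $\ell=\ell_i$ and $\varepsilon_s=o_s-r_{t,s}(e^*_s)$. Some path from $x_t$ agrees with the offline path from time $t+\rho$ onwards. In the first block it can agree from the start. Hence, for $k\ge\rho$,
$$P_t(k)\ge\beta_i+\sum_{s\in[t+\rho,\,t+k)}(o_s-\varepsilon_s),\tag{4}$$
where $\beta_1=\sum_{s\in W_0}r_{1,s}(e_s^*)$ and $\beta_i=0$ for $i>1$.

Put $D_i=\beta_i+\sum_{s\in W_i}o_s-ON_i$. If the second term attains $c_t(\ell)$, then (4) with $k=\ell+\rho$ gives
$$D_i\le P_t(\ell+\rho)-P_t(\ell)+\sum_{s\in W_i}\varepsilon_s.$$
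If the first term attains it, then $\ell\ge\rho$ because $\mu_i\le1$. Now (4) with $k=\ell$ gives
$$D_i\le\sum_{s\in[t+\rho,\,t+\ell)}\varepsilon_s+\sum_{s\in[t+\ell,\,t+\ell+\rho)}o_s.$$
In either case, replacing $\varepsilon_s$ by $g(s-t)$ and $o_s$ by 1 turns the right side into $c_t(\ell)$. Each replacement value is at least $g(\rho)$, whereas $\varepsilon_s=o_s=0$ for $s>T$. Thus
$$D_i\le\mu_i\ell_i-g(\rho)\,|W_i\cap(T,\infty)|.$$
Summed over $i\ge1$, the subtracted terms equal $g(\rho)\min\{\rho,T\}$. On the other hand, $\beta_1\ge\sum_{s\in W_0}o_s-g(\rho)\min\{\rho,T\}$. We conclude that
$$OFF-ON\le\sum_i\mu_i\ell_i\le T\lambda(1).\tag{5}$$

*Step 2: a high price implies offline reward nearby.* Let $M(s)$ be the largest realized reward during $[1,s)$ of a path from $x_1$, with $M(s)=0$ for $s\le1$. It is non-decreasing and equals $OFF$ for $s>T$. We have
$$P_t(k)\le M(t+k)-M(t-\rho).\tag{6}$$
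For $t>\rho$, this follows by taking a path attaining $M(t-\rho)$, moving to $x_t$ in $\rho$ steps, and continuing along a path attaining $P_t(k)$. For $t\le\rho$, use the algorithm's own path to $x_t$.

Fix any $n>\rho$, and put $m=n-\rho$ and $\kappa_i=\mu_i-G(n)/m$. Consider a block with $\kappa_i>0$, and let $z_i=\max\{m,\ell_i\}$. The function
$$\varphi(\ell)=\mu_i\ell-G(\ell+\rho)$$
is concave on the integers $\ell\ge0$. It satisfies $\varphi(0)=0$, $\varphi(m)=m\kappa_i>0$ and $\varphi(\ell_i)\ge0$. On $[0,z_i]$ it therefore lies above the piecewise linear function through $(0,0)$, $(m,m\kappa_i)$ and, if $z_i>m$, $(z_i,0)$. By (3), it is also at most $P_{t_i}(\ell+\rho)-P_{t_i}(\ell)$. Summing over $\ell$ and telescoping,
$$\frac{m\kappa_iz_i}{2}\le\sum_{\ell=1}^{z_i}\varphi(\ell)\le\rho P_{t_i}(z_i+\rho).$$
Since $\ell_i/z_i=\min\{\ell_i,m\}/m$, inequality (6) yields
$$\kappa_i\ell_i\le\frac{2\rho}{m^2}\,\min\{\ell_i,m\}\,\bigl(M(t_i+z_i+\rho)-M(t_i-\rho)\bigr).\tag{7}$$
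This holds trivially when $\kappa_i\le0$.

*Step 3: bounding the overlap.* The increment $M(s+1)-M(s)$ occurs in (7) for the blocks with $t_i-\rho\le s<t_i+z_i+\rho$. For each such block, let $J_i$ consist of its last $\min\{\ell_i,m\}$ times. The set $J_i$ begins at $t_i+z_i-m>s-\rho-m$.

The last of these blocks starts by time $s+\rho$. The sets $J_i$ of the others are therefore disjoint subsets of $(s-\rho-m,s+\rho)$. Hence $\sum|J_i|\le(m+2\rho)+m=2n$. Summing (7) and using (5), the average regret $R$ satisfies
$$R\le\frac{4\rho n}{m^2}\,v+\frac{G(n)}m.$$
We also have $R\le v$. Average these two bounds with weights $m^2/n^2$ and $1-m^2/n^2\le2\rho/n$ to obtain
$$R\le\frac{6\rho v+G(n)}{n}.$$
This is also true for $n=\rho$, since $R\le v$. If $6v\le1$, take the infimum over $n$. Otherwise use (5). The last claims follow from (1) and (2). □

Algorithm 1 competes with every $n$ at once. For one given $n$, as with fixed lookahead, the constant can be made much smaller. The following lemma finds a replanning time whose cost can be charged to a short stretch of the offline reward.

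**Lemma 1.** *Let $m\ge3$ and $p=7/(4m)$. There is an integer $a$ with $m/3<a\le m$ such that, for all non-negative $d_a,\dots,d_m$, some $\ell\in[a,m]$ satisfies*
$$d_\ell\le p\sum_{j=a}^{\min\{\ell+a-1,\,m\}}d_j.\tag{8}$$

*Proof.* Choose an integer $b\equiv m+1\pmod 2$ with $|b+\frac12-\frac{2m}7|\le1$. Then $0\le b\le\frac{2m}7+\frac12$. Put $a=(m+1-b)/2$, so that $m/3<a\le m$. For $j\in[a,m]$ define
$$\pi_j=p-p^2\max\{0,\,j-2a+1\}.$$
These weights are positive, because $j-2a+1\le b$ and $pb\le(1+p)/2<1$.

Let $S$ be their sum and put $\xi=p(b+\frac12)$. Using $|\xi-\frac12|\le p\le\frac23$, we find
$$2S=p(m+1+b)-p^2b(b+1)=2+\frac p2+\frac{p^2}4-\Bigl(\xi-\frac12\Bigr)^2\ge2.$$

If $\ell\le j-a$, then $\ell\le m-a<2a$ and so $\pi_\ell=p$. Hence $\pi_j+p\sum_{\ell\le j-a}\pi_\ell=p$ for every $j$.

Now sum the left side minus the right side of (8) over $\ell$, with weights $\pi_\ell$. The coefficient of $d_j$ is
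$$\pi_j-p\Bigl(S-\sum_{\ell\le j-a}\pi_\ell\Bigr)=p(1-S)\le0.$$
So at least one of the differences is non-positive. □

Let $\hat M_t(s)$ be defined like $M(s)$, but with the estimated rewards $r_{t,\cdot}$. The algorithm can compute it at time $t$.

> **Algorithm 2 (Replanning where the optimum gains little)**
>
> **Setup:** An integer $n\ge\rho+3$, with $m=n-\rho$ and $a,p$ from Lemma 1. The first replanning time is 1.
>
> **At a replanning time $t\le T$:**
> 1. Let $d_j=\hat M_t(t+j+\rho)-\hat M_t(t+j)$ for $j\in[a,m]$.
> 2. Choose $\ell\in[a,m]$ satisfying (8).
> 3. Follow a path attaining $P_t(\ell)$, and replan at time $t+\ell$.

**Theorem 2.** *For $T\ge m$, Algorithm 2 satisfies*
$$OFF-ON\le\frac{7\rho}{4m}\,OFF+\Bigl(1+\frac{11\rho n}{m^2}\Bigr)\frac{G(n)}{m}\,T.$$
*For fixed lookahead $L\ge\rho+2$ and $n=L+1$, it satisfies, for every $T$,*
$$ON\ge\Bigl(1-\frac{7\rho}{4(L+1-\rho)}\Bigr)OFF.$$
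*In particular, for $\rho=1$ and $L\ge3$ its competitive ratio is at most $1+7/(4L-7)$.*

*Proof.* Put $\bar g=G(n)/m$ and $\Delta_t(s)=M(s)-\hat M_t(s)\ge0$. Since $g$ is non-decreasing, $\sum_{k<j}g(k)\le j\bar g$ for $j\le n$. Therefore
$$\Delta_t(s)\le\bar g\,\bigl(\min\{s,T+1\}-t\bigr)\qquad(t\le s\le t+n).\tag{9}$$

Consider a block $[t,t')$ with $t'=t+\ell$. If $t=1$, it collects at least $\hat M_t(t')$. If $t>1$, it collects at least $\hat M_t(t')-M(t+\rho)$. Indeed, for $\ell\ge\rho$ one candidate plan joins a path attaining $\hat M_t(t')$ at time $t+\rho$. For $\ell<\rho$ the bound is non-positive. Moreover,
$$\hat M_t(t')=M(t'+\rho)-\Delta_t(t'+\rho)-d_\ell.$$
Sum over the $q$ blocks. The terms in $M$ telescope to $OFF$, and (9) gives
$$OFF-ON\le\sum_{\text{blocks}}d_\ell+\bar g\,(T+q\rho).\tag{10}$$

To the block $[t,t')$ assign the interval $K=[t+a,\ \min\{t'+a,\,t+m+1\})$. Different blocks receive disjoint intervals. By (8),
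$$d_\ell\le p\sum_{s\in K}\bigl(M(s+\rho)-M(s)\bigr)+p\sum_{s\in K}\bigl(\Delta_t(s)-\Delta_t(s+\rho)\bigr).$$
The second sum telescopes to at most $\sum_{j=0}^{\rho-1}\Delta_t(t+a+j)\le\rho n\bar g$. Since $\sum_{s\ge1}(M(s+\rho)-M(s))\le\rho\,OFF$, inequality (10) becomes
$$OFF-ON\le p\rho\,OFF+\bar g\,\bigl(T+q\rho(1+pn)\bigr).$$
For fixed lookahead, $\bar g=0$ and we are done. In general, use $q\le3T/m+1\le4T/m$ and $1+pn\le11n/(4m)$. □

## Regret of randomized algorithms

The lazy randomized algorithm of GJN attains (1) against the strong offline benchmark, once its block length is chosen to suit $g$ and $v$. Fix $n\ge\rho$, draw $j$ uniformly from $[0,n)$, and put $k(s)=(s-j)\bmod n$. Replan at time 1 and whenever $k(s)=0$. In each block, follow a path of largest estimated reward.

Compare each plan with the one that joins the offline path after $\rho$ steps. Time $s$ then contributes at most $o_s$ to the regret if $k(s)<\rho$, and at most $g(k(s))$ otherwise. In the first block, compare with the offline path itself. There time $s$ contributes at most $\min\{o_s,g(s-1)\}$, and $s-1\le k(s)$, so the same bounds apply. Since $k(s)$ is uniform, we obtain:

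**Theorem 3.** *The lazy algorithm with block length $n\ge\rho$ has expected regret at most $(\rho\,OFF+G(n)T)/n$. Hence, for every $v$ and $\epsilon>0$, some $n$ gives expected average regret at most $\lambda(v)+\epsilon$ on all instances of reward level at most $v$.*

## Lower bounds, discussion and conclusions

Both lower bounds use the following $\rho$-delayed MDP. Its actions are called *lanes*, and its state is the list of the last $\rho$ actions. Only an edge that takes lane $u$ from state $(u,\dots,u)$ can have a positive reward, which we call the *pay* of lane $u$.

Time is divided into phases with steps $1,\dots,H$. The first $\rho$ steps of each phase pay nothing, and neither does an incomplete final phase. A *run* is a maximal stretch of a phase on which the action is constant. The first $\rho$ steps of every run earn nothing, while keeping one lane for a whole phase collects all its pay.

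**Theorem 4.** *For all $\rho$, $g$, $v\in[0,1]$ and $\epsilon>0$, there is a finite $\rho$-delayed MDP with the following property. For every randomized algorithm and all large $T$, some instance with rewards in $[0,v]$ forces expected average regret at least $\lambda(v)-\epsilon$.*

*Proof.* The lanes are the strings in $\{1,\dots,H^2\}^H$. Each phase has an independent uniformly random lane $z$, whose coordinate $z_j$ is revealed after step $j$. At step $s>\rho$, lane $u$ pays $v$ if it agrees with $z$ in coordinates $1,\dots,s-1$. If its first disagreement is at $j<s$, it pays $(v-g(s-j))^+$.

Each prediction is the smallest interval containing all values consistent with the coordinates revealed so far. These intervals are nested. A pay $k$ steps ahead is either already determined or lies in $[v-g(k),v]$, so the lengths respect $g$.

The action at step $t$ is independent of $z_t$. So with probability at least $1-1/H$, at every step $t$ of the phase the lane played differs from $z$ in coordinate $t$. On this event, a run of length $\ell$ earns at most $\sum_{k=\rho}^{\ell-1}(v-g(k))^+$. If this sum is positive, its positive terms are those with $k\in[\rho,n)$ for some $n\le\ell$. It then equals
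$$nv-(\rho v+G(n))\le n\,(v-\lambda(v)).$$
In all cases the run earns at most $\ell(v-\lambda(v))$.

The expected reward in a phase is thus at most $H(v-\lambda(v))+1$, while lane $z$ earns $(H-\rho)v$. The expected regret per phase is at least $H\lambda(v)-\rho-1$. Take $H$ large, and fix hidden lanes for which the expected regret is at least its mean. □

Theorems 3 and 4 identify $\lambda(v)$ as the randomized minimax regret at level $v$. They also show that the worst case bound $\lambda(1)$ of Theorem 1 is optimal. With fixed lookahead, the best randomized algorithm loses exactly the fraction $\rho/(L+1)$ of $OFF$. Deterministic algorithms lose more when $L/\rho$ is large.

**Theorem 5.** *Consider fixed lookahead $L\ge\rho$, put $N=L+2\rho-1$, and let $\epsilon>0$. There is a finite $\rho$-delayed MDP on which, for every deterministic algorithm and all large $T$:*

*(i) some instance has $OFF\ge T/3$ and*
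$$OFF-ON\ge\frac{\rho\ln4}{L+2\rho}\,OFF;$$

*(ii) some instance has reward level at most $\frac34+\frac1{4N}$ and average regret at least $\rho/N-\epsilon$.*

*Proof.* Use $H+1$ lanes. We describe one phase. A lane is *dead* at step $s$ if the algorithm played it at some step of the phase no later than $s-L-1$. Dead lanes pay 0, and all other lanes pay a common amount $y_s$, defined below. Some lane is never played, so the offline reward in the phase is $Y=\sum_sy_s$.

Call step $s$ *idle* if it begins a run or if the lane played at $s$ is dead. If $s$ is idle, the algorithm earns nothing during $[s,s+\rho)$. Any $L+1$ consecutive steps $s,\dots,s+L$ of the phase contain an idle one. For if none begins a run, the lane played at $s+L$ was also played at $s-1$, and is dead.

Define *marks* $\tau_1<\dots<\tau_q$ by taking $\tau_1=1$ and letting $\tau_{i+1}$ be the first idle step at or after $\tau_i+\rho$. The gaps $\ell_i=\tau_{i+1}-\tau_i$ satisfy $\rho\le\ell_i\le L+\rho\le N$. Also $H-\tau_q\le N$.

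Let $f$ be an increasing function on the integers, with values in $[\frac12,1]$ on $[1,N]$. Put $y_s=0$ for $s\le N+1$, and otherwise
$$y_s=f(s-N-\tau),\qquad\text{where $\tau$ is the last mark strictly before $s-N$.}$$
The argument of $f$ lies in $[1,N]$. All pays at step $s$ depend only on actions up to step $s-L-1$, so they can be announced $L$ steps ahead. Earlier predictions are $[0,1]$. With $F(\ell)=\sum_{j=1}^\ell f(j)$, we have
$$\frac{H-N-1}{2}\le Y\le\sum_{i=1}^{q-1}F(\ell_i).\tag{11}$$

Let $s\in[\tau_{i+2},\tau_{i+2}+\rho)$ with $N+2\le s\le H$. Then
$$s-N\le\tau_{i+1}+(L+\rho)+(\rho-1)-N=\tau_{i+1}.$$
The last mark strictly before $s-N$ is therefore at most $\tau_i$, and $y_s\ge f(\ell_i+\ell_{i+1}-N)$. The algorithm misses this reward. The windows $[\tau_{i+2},\tau_{i+2}+\rho)$ are disjoint, so the regret in the phase is at least
$$\rho\sum_{i=1}^{q-2}f(\ell_i+\ell_{i+1}-N)-O(1).\tag{12}$$
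Here and below, $O(1)$ accounts for the two ends of the phase and depends only on $\rho$ and $L$.

(i) Take $\theta=2^{1/N}$ and $f(j)=\theta^j/2$, so that $F(\ell)=(\theta^\ell-1)/(2-2/\theta)$. For $\ell,\ell'\le N$ we have $(2-\theta^\ell)(2-\theta^{\ell'})\ge0$. This rearranges to
$$f(\ell+\ell'-N)\ge(1-1/\theta)\bigl(F(\ell)+F(\ell')\bigr).$$
By (11) and (12), the regret in the phase is at least $2\rho(1-1/\theta)Y-O(1)$. From $1-e^{-x}\ge x/(1+x)$ for $x\ge0$ we get
$$2(1-1/\theta)\ge\frac{\ln4}{N+\ln2}>\frac{\ln 4}{L+2\rho}.$$
Since $Y$ grows linearly in $H$, the strict inequality absorbs the $O(1)$ term for large $H$. Summing over phases proves (i).

(ii) Take $f(j)=(N+j)/(2N)$. Then $f(\ell+\ell'-N)=(\ell+\ell')/(2N)$, so (12) is at least $\rho H/N-O(1)$. Also $F(\ell)\le(\frac34+\frac1{4N})\ell$ for $\ell\le N$, so $Y\le(\frac34+\frac1{4N})H$. Take $H$ large and sum over phases. □

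Because $OFF\ge T/3$, part (i) also applies to competitive ratios that allow an additive constant. It shows that no deterministic algorithm satisfies Theorem 1 with a constant below $\ln4$ in place of 6.

Part (ii) gives an exact separation. For $\rho=1$ and $\frac34+\frac1{4(L+1)}\le v\le1$, the minimax average regret on instances of level at most $v$ is $1/(L+1)$ for deterministic algorithms and $v/(L+1)$ for randomized ones.

The table gives the leading term of the deterministic competitive ratio minus one, as $L/\rho\to\infty$.

| | Upper bound | Lower bound |
|---|---|---|
| GJN, $\rho=1$ | $O(\log L/L)$ | $1/L$ |
| Jayram et al. (2001), $\rho=1$ | $4/L$ | $1/L$ |
| Theorems 2 and 5, any $\rho$ | $\frac74\,\rho/L$ | $(\ln4)\,\rho/L$ |

**What remains open:** We have not determined the deterministic constant within $[\ln4,7/4]$. Theorem 2 is informative only when $L+1>11\rho/4$, and we claim no better competitive ratio for the shortest lookaheads. The lower bounds concern the class of all $\rho$-delayed MDPs, so the storage problem itself may be easier.

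**Computational considerations:** With $E$ edges, one forward dynamic program computes all the values $P_t(k)$ in Algorithm 1 in time $O(E(T+\rho))$. Algorithm 2 can carry its dynamic program over past rewards from block to block. It then needs time $O(En)$ for each block, and blocks have length greater than $m/3$.

**Prior work:** The model and the use of lower endpoints as estimates are from GJN, as is the algorithm analyzed in Theorem 3. The closest earlier work on competitive ratios is that of Jayram et al. (2001) on benefit task systems, which correspond to $\rho=1$ with exact lookahead. They analyze discounting, random resets and a deterministic reset algorithm. The ratio of the last, which we quote from memory and use in no proof, is $1+4/(L-7)$. The idea of resetting at a time when little is lost is theirs. Hiding the good continuation among many identical ones, as our lanes do, is the device behind the lower bound in GJN. Theorem 5 adds to it a delayed ramp driven by the algorithm's own moves.

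Chen et al. (2016) tune a fixed commitment length to the prediction noise in convex problems. Wang et al. (2023) choose planning windows by balancing prediction error against a worst case switching cost, and the first term of our price $c_t$ follows the same idea. The second term, which looks at the predicted rewards, is what yields the dependence on $v$.

Lin, Goel, and Wierman (2020) use random synchronization times for non-convex costs, including against a semi-adaptive adversary. Lemma 1 can be read as a derandomization of random block lengths, in the spirit of Ben-David et al. (1994). Zhang, Nakahira, and Qu (2024) study predictive control of MDPs with random transitions. Merlis (2026) uses state-dependent batches of lookahead in a stochastic model.
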